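# Tight Dimension Bounds for Product Model Classes under Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based algorithms for low-rank MDPs select a feature map $\phi\in\Phi$ and a next-state embedding $\mu\in\Psi$, and use their inner product as a transition kernel. The two can be selected freely only if every pair in $\Phi\times\Psi$ is a kernel. We ask how large the embedding dimension of such a *product class* must be if it is to contain $M$ given MDPs of rank $d$. For every fixed $d\ge3$, the worst-case answer is $\Theta(\log M/\log\log M)$, and dimension $O(d^3\log M)$ always suffices. We then show that approximation does not remove this cost. A product class that approximates all rank-$d$ MDPs to system identification accuracy $1/d$ needs dimension $\exp(\Omega(\log^2d/\log\log d))$. Hence no self-normalizing architecture of dimension $\mathrm{poly}(d,1/\epsilon)$ is universal for low-rank MDPs. For kernels with nearly uniform densities, which include our hard instances, squared models match this bound up to the factor $\log\log d$ in the exponent.

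## 1 Introduction

A low-rank MDP has transitions $P_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$ with two unknown $d$-dimensional embeddings. FLAMBE (Agarwal et al., 2020), REP-UCB (Uehara et al., 2022) and RAFFLE (Cheng et al., 2023) learn these embeddings by maximum likelihood. RAFFLE, for example, achieves reward-free planning and system identification with $\tilde O(H^3d^2K(d^2+K)/\epsilon^2)$ episodes, for horizon $H$ and $K$ actions.

RAFFLE maximizes the likelihood over all $\phi\in\Phi$ and $\mu\in\Psi$, and then plans in the resulting model. This presumes that each feature map forms a probability kernel with each next-state embedding, including those intended for other environments. Otherwise the search must be restricted to compatible pairs, which couples the two embeddings through a constraint at every transition. The usual way to guarantee compatibility is to place the features in a simplex. However, one of the advantages that Cheng et al. claim over MOFFLE (Modi et al., 2021) is that the rank can be exponentially smaller than the dimension of simplex features.

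The parameter $d$ in such a guarantee is therefore the dimension of a class in which all pairs are compatible, and it need not equal the rank of the candidate environments. This raises two questions.

- Can every family of rank-$d$ MDPs be placed in a product class whose dimension depends only on $d$?
- If error $\epsilon$ is allowed, is there some replacement for the simplex, of dimension $\mathrm{poly}(d,1/\epsilon)$, that serves all rank-$d$ MDPs?

### 1.1 Main Contributions

Both answers are negative.

- **Tight dimension for finite families.** For fixed $d\ge3$, the dimension needed for $M$ candidates is $\Theta(\log M/\log\log M)$. Thus it grows almost linearly with the description length of the family.
- **No universal architecture.** At accuracy $(\log d)^{-30k}$, representing all rank-$d$ MDPs requires dimension greater than $d^k$. This holds for every product class and for total variation error. The separation of Agarwal et al. (2020) concerns the simplex and exact representation.
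- **Construction.** A procedure called KEYED turns any $M$ rank-$d$ MDPs into a product class of dimension $O(d^3\log M)$ that contains them exactly.
- **Near-optimality of squared models.** For kernels whose densities lie in $[1/2,3/2]$, one product class of dimension $d^{O(\log(1/\epsilon))}$ is universal.

## 2 Preliminaries and Problem Formulation

**Notation.** Logarithms are natural, $[N]=\{1,\dots,N\}$, and $\mathbb B$ is the Euclidean unit ball. The set of distributions on $\mathcal S$ is $\Delta(\mathcal S)$, and $\|p-q\|_{TV}=\frac12\|p-q\|_1$.

### 2.1 Episodic Low-rank MDPs

An MDP has finite but arbitrarily large state and action spaces $\mathcal S,\mathcal A$, an initial state $s_1$, and kernels $P_1,\dots,P_H$. We call it *rank-$d$* if every $P_h$, viewed as an $(\mathcal S\times\mathcal A)\times\mathcal S$ matrix, has rank at most $d$. Rewards are nonnegative and sum to at most one along each trajectory. The MDPs in a *family* share $\mathcal S,\mathcal A,H$ and $s_1$.

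An MDP is *flat* if for each $h$ there is $\nu_h\in\Delta(\mathcal S)$ with $\frac12\nu_h\le P_h(\cdot|s,a)\le\frac32\nu_h$ for all $(s,a)$.

### 2.2 Product Classes

**Definition 1 (Product class).** Let $\Phi$ be a set of sequences of maps $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^D$, and $\Psi$ a set of sequences of maps $\mu_h:\mathcal S\to\mathbb R^D$. They form a *product class of dimension $D$* if
$$\langle\phi_h(s,a),\mu_h(\cdot)\rangle\in\Delta(\mathcal S)\qquad\text{for all }\phi\in\Phi,\ \mu\in\Psi,\ h,\ s,\ a.$$

The sets may be infinite, and no computability is assumed. Latent variable models are one example: features lie in the simplex, and each coordinate of $\mu$ is a distribution. *Squared models* are another: $\phi=zz^\top$ for a unit vector $z$, and $\mu(s')=w_{s'}w_{s'}^\top$ with $\sum_{s'}w_{s'}w_{s'}^\top=I$. The norm conditions of Cheng et al. can always be met by a change of coordinates (Lemma 3).

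### 2.3 Representation Objective

**Definition 2.** A product class *$\epsilon$-represents* an MDP $P$ if it contains a pair that achieves $\epsilon$-accurate system identification. That is, for every policy $\pi$ and step $h$,
$$\mathbb E_{P,\pi}\big\|\langle\phi_h(s_h,a_h),\mu_h(\cdot)\rangle-P_h(\cdot|s_h,a_h)\big\|_{TV}\le\epsilon.$$

Let $D^\star(d,M,\epsilon)$ be the least $D$ such that, for every family of at most $M$ rank-$d$ MDPs, some product class of dimension $D$ $\epsilon$-represents all its members. The class may be tailored to the family.

## 3 Lower Bounds on the Dimension

For $d\le2$, the rows of a kernel lie on a segment, so two latent states suffice for any family. This fails at rank three.

**Theorem 1 (Rank three).** For all sufficiently large integers $D$,
$$D^\star(3,\,D^{15D},\,D^{-12})>D.$$
In particular, $D^\star(3,M,0)=\Omega(\log M/\log\log M)$.

The proof is in Appendix A. It reads individual transition probabilities, so it needs $\epsilon<1/|\mathcal S|$. Since dimension $|\mathcal S|$ always suffices, such an argument cannot rule out dimension $\mathrm{poly}(d,1/\epsilon)$. The next theorem, proved in Appendix B, does.

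**Theorem 2 (Lower bound at coarse accuracy).** There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, and let $k,D$ be positive integers with $k\le\frac{\log d}{30\log\log d}$ and $D\le d^k$. Then
$$D^\star\big(d,\ (Dd)^{4D},\ (\log d)^{-30k}\big)>D,$$
and the hard family consists of flat MDPs.

The proof starts from a rank-$d$ matrix whose negative entries are very rare, but which is far from every nonnegative matrix of rank $D$. Random submatrices miss the negative entries and define valid MDPs. If one product class represented many of them, its factorization would extend to the whole matrix, which is impossible.

**Corollary 1 (No universal architecture).** For $d\ge d_0$, $M\ge3$ and $1/d\le\epsilon\le(\log d)^{-30}$,
$$D^\star(d,M,\epsilon)\ge\min\left\{\frac{\log M}{4\log(d\log M)},\ \ d^{\left\lfloor\frac{\log(1/\epsilon)}{30\log\log d}\right\rfloor}\right\}.$$
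In particular, on suitable state and action spaces, a product class that $(1/d)$-represents every flat rank-$d$ MDP has dimension $\exp(\Omega(\log^2d/\log\log d))$.

Reward-free planning faces the same obstruction. Say that a model *$\epsilon$-plans* for $P$ if, for every reward, one of its optimal policies is $\epsilon$-optimal in $P$.

**Corollary 2 (Planning).** Theorems 1 and 2 remain true if the class only needs to contain an $\epsilon$-planning model for each MDP, after increasing the rank by one, dividing the accuracy parameter by $16$, and dropping flatness.

Both corollaries are proved in Appendix C.

## 4 The KEYED Construction

**Summary of the design.** KEYED (KEYed EmbeDding) gives each candidate a unit vector, its key. Pairing the embeddings of two different candidates shrinks the feature by the inner product of their keys. We choose the keys so that the shrunken feature always gives a valid distribution. Steps are treated separately, so we omit $h$.

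**Centering.** Let the kernels be $P^1,\dots,P^M$. Apply John's theorem to the convex hull of the rows of $P^i$, within its affine hull, and pad with zero coordinates. This gives
$$P^i(s'|s,a)=\nu_i(s')+\langle u_i(s,a),\omega_i(s')\rangle,$$
where $\nu_i\in\Delta(\mathcal S)$, the maps $u_i,\omega_i$ take values in $\mathbb R^d$, and $\sum_{s'}\omega_i(s')=0$. Moreover, the convex set
$$C_i=\{u\in d\mathbb B:\ \nu_i(s')+\langle u,\omega_i(s')\rangle\ge0\text{ for all }s'\}$$
contains $\mathbb B$ and every $u_i(s,a)$.

**Attaching keys.** Given unit vectors $z_1,\dots,z_M\in\mathbb R^\ell$, set
$$\phi^i=(1,\ z_i\otimes u_i),\qquad \mu^j=(\nu_j,\ z_j\otimes\omega_j).$$
Then $\langle\phi^i,\mu^j\rangle=\nu_j+\langle z_i,z_j\rangle\langle u_i,\omega_j\rangle$. This has total mass one, and equals $P^i$ when $i=j$. We therefore obtain a product class of dimension $1+d\ell$ whenever
$$\langle z_i,z_j\rangle\,C_i\subseteq C_j\qquad\text{for all }i\ne j.\tag{1}$$

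**Choosing keys.** Nearly orthogonal keys always satisfy (1). When $M$ is very large, many of the sets $C_i$ almost coincide, and their keys need only be slightly separated. This saves a factor $\log\log M$.

## 5 Upper Bounds on the Dimension

**Theorem 3 (Exact realization).** Any $M\ge2$ rank-$d$ MDPs are contained exactly in a product class with $|\Phi|,|\Psi|\le M$ and dimension at most $1+d\lceil4d^2\log M\rceil$. For fixed $d$ and $M\to\infty$, dimension $(4d^2+o(1))\log M/\log\log M$ suffices.

The proof is in Appendix D. Together with Theorem 1, it gives
$$D^\star(d,M,0)=\Theta\!\left(\frac{\log M}{\log\log M}\right)\qquad\text{for every fixed }d\ge3.$$

For growing rank, let $\log M=\Theta(d^a)$ for a fixed positive integer $a$. Corollary 1 and Theorem 3 show that, for every $\epsilon\le(\log d)^{-30a}$,
$$d^{\,a-o(1)}\le D^\star(d,M,\epsilon)\le O(d^{\,a+3}).$$

Theorem 3 lets RAFFLE run with an unrestricted likelihood oracle on any finite family, with $d$ replaced by $O(d^3\log M)$. The lower bounds show that no reparametrization avoids the nearly linear dependence on $\log M$. They concern dimension and do not imply sample complexity lower bounds, since a learner that can search over compatible pairs may keep the original embeddings.

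## 6 Near-optimal Universal Classes for Flat MDPs

For flat MDPs, the dimension stops growing with $M$ at roughly the level given by Corollary 1.

**Theorem 4 (Squared models).** For all $\mathcal S,\mathcal A,H,d$ and $\epsilon\in(0,1)$, one product class of dimension at most $(d+1)^{2\lceil\log_2(1/\epsilon)\rceil}$ $\epsilon$-represents every flat rank-$d$ MDP.

The proof is in Appendix E. At $\epsilon=1/d$, the best universal dimension for flat MDPs therefore lies between $\exp(\Omega(\log^2d/\log\log d))$ and $\exp(O(\log^2d))$.

## 7 Related Work

**Model classes for low-rank MDPs.** Agarwal et al. (2020, Proposition 2) give a rank-$d$ MDP whose exact simplex representation has dimension $2^{\Omega(\sqrt d)}$. Zhang et al. (2022) identify normalization as a practical obstacle and address it by contrastive learning. Ren et al. (2023) use latent variable representations. We know of no earlier bound on the dimension of the best product class for a given family.

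**Cone factorizations.** A product class factors all its kernels through one cone and its dual, in the sense of Gouveia et al. (2013), with an additional normalization. Strong lower bounds are known for particular cones, including the nonnegative orthant (Rothvoß, 2017) and the semidefinite cone (Lee et al., 2015).

Counting arguments for a fixed cone appear in Rothvoß (2013), Fiorini et al. (2012), Briët et al. (2015) and Averkov et al. (2018). The decoding step of Theorem 1 follows Rothvoß's method of rounding a maximum-volume subsystem. We add a second count, over cones, so that the cone may be chosen after the family. Theorem 2 needs a different argument because its error is averaged over many states.

**Techniques.** Lemma 2 is a version of the subsampling theorem for dense constraint satisfaction problems and free games (Alon et al., 2003; Aaronson et al., 2014). We include a proof. Lemma 1 turns a matrix of small trace norm into a low-degree polynomial, an idea of Razborov (2003). Squared models are also known as Born machines (Glasser et al., 2019).

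## 8 Conclusions

Requiring every pair of embeddings to form a kernel can force a dimension nearly linear in $\log M$, and no product class of polynomial dimension approximates all low-rank MDPs. Three questions remain open: the sharp dependence on $d$ in Theorem 3, whether polynomial dimension suffices at constant accuracy, and whether a quasipolynomial bound like Theorem 4 holds without flatness.

## Appendix A: Proof of Theorem 1

In both lower bounds, $H=1$ and the transition depends only on the action. An $\epsilon$-representation therefore has total variation error at most $\epsilon$ at $(s_1,a)$ for every action $a$. All product classes are put in the normal form of Lemma 3(a).

### A.1 Step 1: Construction of Hard MDP Instances

Let $N=D^3$, $\xi=N^{-4}=D^{-12}$ and $\mathcal S=\mathcal A=[N]$. Define
$$F(i,j)=2(i-j)^2-1=\langle\alpha_i,f_j\rangle,\qquad \alpha_i=(2i^2-1,-4i,2),\quad f_j=(1,j,j^2).$$
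Consider the $2^{N-2}$ sets $Z\subset[N]$ with $1\in Z$ and $N\notin Z$. For an action $i\in Z$, put
$$P_Z(j|s,i)=\frac{F(i,j)\mathbf 1\{j\notin Z\}}{c_i},\qquad c_i=\sum_{j\notin Z}F(i,j)\in[1,2N^3].$$
Actions outside $Z$ behave like action $1$. Each $P_Z$ is a kernel of rank at most three.

### A.2 Step 2: Analysis of Hard MDP Instances

Let $\mathcal G=\xi\mathbb Z^D\cap[-1,1]^D$, so that $q:=|\mathcal G|\le N^{5D}$. A tilde denotes coordinatewise rounding toward zero into $\mathcal G$. Rounding two vectors of $[-1,1]^D$ changes their inner product by at most $2D\xi$.

Take a product class of dimension $D$, and let $U$ be the set of all its feature vectors. Suppose that a pair $(\phi,\mu)$ in it $\xi$-represents $P_Z$, and write $v_j=\mu(j)$. Choose a barycentric spanner of $\{(v_j,f_j):j\notin Z\}\subset\mathbb R^{D+3}$, indexed by $J$.

We claim that $i\in Z$ if and only if there are $\tilde u\in\tilde U$ and $c\in[1,2N^3]$ with
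$$|\langle\tilde u,\tilde v_j\rangle-F(i,j)/c|\le(2D+1)\xi\qquad\text{for all }j\in J.\tag{2}$$

If $i\in Z$, take $u=\phi(s_1,i)$ and $c=c_i$. Conversely, suppose (2) holds for some $i\notin Z$, and let $u\in U$ round to $\tilde u$. The linear functional $(u,-\alpha_i/c)$ has absolute value at most $(4D+1)\xi$ on the spanner. Its value at $(v_i,f_i)$ is therefore at most $(D+3)(4D+1)\xi$, which is less than $1/(2N^3)$ for large $D$. But that value is
$$\langle u,v_i\rangle+1/c\ge1/(2N^3),$$
because every feature in the class is compatible with $\mu$. This proves the claim.

Thus $Z$ is determined by $\tilde U$ and a list of $D+3$ pairs $(j,\tilde v_j)$, with repetitions allowed. For fixed $\tilde U$ and large $D$, the number of sets that can be decoded in this way is at most
$$(Nq)^{D+3}\le N^{6D(D+3)}\le2^{N-4},$$
which is a quarter of all the sets $Z$.

Draw $M=N^{5D}=D^{15D}$ sets independently and uniformly. The probability that some $\tilde U\subseteq\mathcal G$ decodes all of them is at most $2^q4^{-M}<1$. Hence some family of at most $M$ kernels is not $\xi$-represented by any product class of dimension $D$. The last assertion follows by taking $D=\lfloor\log M/(15\log\log M)\rfloor$. ∎

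## Appendix B: Proof of Theorem 2

Set
$$n=d-1,\quad L=\log d,\quad \epsilon=L^{-30k},\quad B=2D/\epsilon,\quad R=d^{k+2}.$$
The assumptions give $\epsilon\ge1/d$, $B\le2d^{k+1}$ and $k=o(L)$. All estimates below hold for sufficiently large $d$, uniformly in $k$ and $D$. For $x,y\in\{\pm1\}^n$, let
$$F(x,y)=1+\frac{\langle x,y\rangle}{L\sqrt n}.$$

Call a pair $(U,V)$ of nonempty finite subsets of $\mathbb R^D$ *admissible* if
$$\|u\|_\infty\le1,\qquad\|v\|_1\le B,\qquad\langle u,v\rangle\ge-\epsilon\qquad(u\in U,\ v\in V).$$
For such vectors, $|\langle u,v\rangle-F(x,y)|\le B+1+\sqrt n\le R$.

**Proof outline.** Lemma 1 shows that no admissible pair approximates $F$. Lemma 2 transfers this to random submatrices. We then reduce every product class to one of finitely many admissible pairs and take a union bound.

### B.1 Supporting Lemmas

**Lemma 1 (Extrapolation).** Let $(U,V)$ be admissible. For any maps $u:\{\pm1\}^n\to U$ and $v:\{\pm1\}^n\to V$, and independent uniform $x,y$,
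$$\mathbb E\,|\langle u(x),v(y)\rangle-F(x,y)|>9\epsilon.$$

*Proof.* Let $\delta(x,y)=\langle u(x),v(y)\rangle-F(x,y)$, and suppose $\mathbb E|\delta|\le9\epsilon$. For $|\rho|\le1$, the function $w_\rho=\prod_{l=1}^n(1+\rho x_ly_l)$ is a probability density with respect to the uniform measure. In terms of the Fourier coefficients of $u$ and $v$,
$$\Gamma(\rho):=\mathbb E[\delta w_\rho]=\sum_{T\subseteq[n]}\rho^{|T|}\langle\hat u(T),\hat v(T)\rangle-1-\frac{\rho\sqrt n}{L}.$$
Put $\rho_0=1/(L\sqrt n)$ and $\rho_1=2L/\sqrt n\le d^{-2/5}$.

*(i) $\Gamma$ is large at $-\rho_1$.* We have $\mathbb E[Fw_{-\rho_1}]=-1$, so admissibility gives $\Gamma(-\rho_1)\ge1-\epsilon$.

*(ii) $\Gamma$ is small on $[-\rho_0,\rho_0]$.* Let $p=L^2$. For $|\rho|\le\rho_0$,
$$\|w_\rho\|_p\le\cosh(p\rho)^{n/p}\le e^{np\rho^2/2}\le\sqrt e.$$
Also $\log(R/\epsilon)\le(k+3)L\le p/2$. Hölder's inequality now gives
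$$|\Gamma(\rho)|\le\|\delta\|_1^{1-1/p}\|\delta\|_\infty^{1/p}\|w_\rho\|_p\le9\epsilon\,(R/\epsilon)^{1/p}\sqrt e\le25\epsilon.$$

*(iii) $\Gamma$ is close to a low-degree polynomial.* By Cauchy–Schwarz and Parseval,
$$\sum_T|\langle\hat u(T),\hat v(T)\rangle|\le\sqrt D\,B\le d^{3k}.$$
Let $Q$ be the truncation of $\Gamma$ to degree $10k$. On $[-\rho_1,\rho_1]$, we have $|\Gamma-Q|\le d^{3k}d^{-4k}\le\epsilon$.

Hence $|Q|\le26\epsilon$ on $[-\rho_0,\rho_0]$, while $Q(-\rho_1)\ge1-2\epsilon$. Chebyshev's growth bound yields
$$1-2\epsilon\le26\epsilon\,(2\rho_1/\rho_0)^{10k}=26\epsilon\,(4L^2)^{10k}=26\,(4/L)^{10k},$$
which is false for large $d$. ∎

**Lemma 2 (Subsampling).** Let $|U|,|V|\le q$ with $q\ge3$. Let $x,y$ be independent random variables with finite ranges, and let $\ell(u,v,x,y)\in[0,R]$. Take $N=m^2$ copies $x_i$ of $x$ and $N$ copies $y_j$ of $y$, all independent. Define
$$\tau=\min_{u(\cdot),v(\cdot)}\mathbb E\,\ell(u(x),v(y),x,y),\qquad \hat\tau=\min_{u_i\in U,\,v_j\in V}\frac1{N^2}\sum_{i,j}\ell(u_i,v_j,x_i,y_j),$$
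where $u(\cdot)$ and $v(\cdot)$ take values in $U$ and $V$. Then for $t>0$,
$$\mathbb P\left(\hat\tau\le\tau-4R\sqrt{\tfrac{\log q}{m}}-t\right)\le e^{-Nt^2/R^2}.$$

*Proof.* Rescale so that $R=1$. Let $(u_i),(v_j)$ attain $\hat\tau$. Draw indices $j_1,\dots,j_m$ independently and uniformly from $[N]$. For $\theta\in V^m$, define, with a fixed rule for ties,
$$u_\theta(x)=\arg\min_{u\in U}\sum_{l=1}^m\ell(u,\theta_l,x,y_{j_l}),\qquad G_\theta(y)=\min_{v\in V}\mathbb E_x\,\ell(u_\theta(x),v,x,y).$$
Let $\theta^*=(v_{j_1},\dots,v_{j_m})$. We apply the maximal inequality of Appendix F three times.

First, condition on all $x_i,y_j$. For each $i$, the label $u_{\theta^*}(x_i)$ minimizes an $m$-sample estimate of $N^{-1}\sum_j\ell(u,v_j,x_i,y_j)$ over at most $q$ labels. Comparing it with $u_i$ gives
$$A:=\mathbb E\,\frac1{N^2}\sum_{i,j}\ell(u_{\theta^*}(x_i),v_j,x_i,y_j)\le\mathbb E\hat\tau+\sqrt{\frac{\log q}{2m}}.$$

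Second, condition on the indices and all $y_j$. The maps $u_\theta$ are then fixed, and the $x_i$ remain independent. For each $j$, take the maximal deviation over the at most $q^{m+1}$ pairs $(\theta,v)$. This gives
$$\mathbb E\,\frac1N\sum_jG_{\theta^*}(y_j)\le A+\sqrt{\frac{(m+1)\log q}{2N}}.$$

Third, condition on the indices and on $y_{j_1},\dots,y_{j_m}$. Each $G_\theta$ is then fixed and has mean at least $\tau$. Replacing the at most $m$ conditioned points by fresh copies changes its sample average by at most $m/N$. Hence
$$\mathbb E\min_\theta\frac1N\sum_jG_\theta(y_j)\ge\tau-\frac mN-\sqrt{\frac{m\log q}{2N}}.$$

With $N=m^2$, these three bounds give $\mathbb E\hat\tau\ge\tau-4\sqrt{\log q/m}$. Changing one of the $2N$ sample points changes $\hat\tau$ by at most $1/N$, so McDiarmid's inequality completes the proof. ∎

### B.2 Step 1: Construction of Hard MDP Instances

Let $m=d^{11k}$ and $N=m^2$. Draw $x_1,\dots,x_N,y_1,\dots,y_N$ independently and uniformly from $\{\pm1\}^n$. With $\mathcal A=[N]$ and $\mathcal S=[N]\times\{\pm1\}$, set
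$$P\big((j,\sigma)\,|\,s,i\big)=\frac1{2N}\left(1+\sigma\frac{\langle x_i,y_j\rangle}{L\sqrt n}\right).$$

Let $\mathcal E$ be the event that $|\langle x_i,y_j\rangle|\le L\sqrt n/2$ for all $i,j$. By Hoeffding's inequality,
$$\mathbb P(\mathcal E^c)\le2N^2e^{-L^2/8}=2e^{44kL-L^2/8}\le\tfrac12.$$
On $\mathcal E$, the matrix $P$ is a flat kernel of rank at most $n+1=d$. A *random instance* is a draw conditioned on $\mathcal E$.

### B.3 Step 2: Analysis of Hard MDP Instances

**Discretizing a class.** Let $\xi=\epsilon/(B+D)$ and $\mathcal G=\xi\mathbb Z^D\cap[-B,B]^D$. Since $B/\xi\le6D^2d^3$, we have $|\mathcal G|\le q:=(Dd)^{4D}$.

Given a product class of dimension $D$, let $U$ be the set of all its feature vectors, and let
$$V=\{v:\ \|v\|_1\le B,\ \langle u,v\rangle\ge0\text{ for all }u\in U\}.$$
Round both sets toward zero into $\mathcal G$. Inner products change by at most $\xi(B+D)=\epsilon$, so the rounded pair $(\tilde U,\tilde V)$ is admissible. It depends only on the class.

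Suppose that a pair $(\phi,\mu)$ in the class $\epsilon$-represents an instance $P$. Put $u_i=\phi(s_1,i)$ and $v_j=2N\mu((j,+1))$. The total variation bound and Lemma 3(a) give
$$\frac1{N^2}\sum_{i,j}|\langle u_i,v_j\rangle-F(x_i,y_j)|\le4\epsilon,\qquad\frac1N\sum_j\|v_j\|_1\le2D.$$

At most an $\epsilon$ fraction of the $v_j$ have $\|v_j\|_1>B$. Replace those by zero. This adds at most $2\epsilon$ to the error, and now every $v_j$ lies in $V$ by Definition 1. Rounding adds at most $\epsilon$. Therefore
$$\hat\tau(\tilde U,\tilde V)\le7\epsilon,\tag{3}$$
where $\hat\tau$ is as in Lemma 2, with loss $\ell=|\langle u,v\rangle-F(x,y)|$.

**One admissible pair.** Fix an admissible pair of subsets of $\mathcal G$. Lemma 1 gives $\tau>9\epsilon$. Since $\log q\le d^{k+1}$,
$$4R\sqrt{\log q/m}\le4d^{5/2-4k}\le\epsilon.$$
By Lemma 2 with $t=\epsilon$, inequality (3) holds with probability at most $e^{-N\epsilon^2/R^2}\le1/16$. Conditioned on $\mathcal E$, its probability is at most $1/8$.

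**All admissible pairs.** Draw $q$ independent random instances. There are at most $4^q$ admissible pairs of subsets of $\mathcal G$. The probability that one of them satisfies (3) for every instance is at most $4^q8^{-q}<1$. Hence some family of at most $q$ instances is not $\epsilon$-represented by any product class of dimension $D$. ∎

## Appendix C: Proofs of the Corollaries

**Corollary 1.** Let $k=\lfloor\log(1/\epsilon)/(30\log\log d)\rfloor$. It lies in the range of Theorem 2, and $\epsilon\le(\log d)^{-30k}$. Let $D$ be the integer part of the stated minimum. The case $D=0$ is trivial. Otherwise $D\le d^k$ and $4D\log(Dd)\le\log M$, so Theorem 2 gives $D^\star\ge D+1$. For the last assertion, take $\epsilon=1/d$ and $D=d^k$. ∎

**Corollary 2.** Add to each hard instance a state $\bot$ and an action $0$ that leads to $\bot$ surely, and take $H=2$. Suppose that $\hat P$ $\epsilon$-plans for $P$. Write $P_i,\hat P_i$ for the first-step distributions under action $i$.

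Fix $i\ne0$ and a set of states $E$. Put $\gamma=P_i(E)-P_0(E)$ and $\hat\gamma=\hat P_i(E)-\hat P_0(E)$. At step one, give reward $\frac12$ to action $i$, reward $\frac12+\frac{\gamma+\hat\gamma}8$ to action $0$, and zero to all other actions. At step two, give reward $\frac14\mathbf 1_E$.

Only actions $0$ and $i$ can be optimal. The advantage of $i$ over $0$ is $(\gamma-\hat\gamma)/8$ in $P$, and the negative of this in $\hat P$. Hence $|\gamma-\hat\gamma|\le8\epsilon$.

Taking $E=\{\bot\}$ gives $\hat P_0(\bot)\ge1-8\epsilon$, so $\|\hat P_0-P_0\|_{TV}\le8\epsilon$. Taking arbitrary $E$ then gives $\|\hat P_i-P_i\|_{TV}\le16\epsilon$. Finally, merge $\bot$ into a fixed original state by adding their embeddings in every $\mu$. This gives a product class of the same dimension that $16\epsilon$-represents the original instances. ∎

## Appendix D: Proof of Theorem 3

It suffices to find keys satisfying (1). For $T\ge2$ and $\gamma>0$, there are $T$ unit vectors in dimension $\lceil4\gamma^{-2}\log T\rceil$ whose pairwise inner products have absolute value at most $\gamma$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

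**General $d$.** Take $T=M$ and $\gamma=1/d$. Then $\langle z_i,z_j\rangle C_i\subseteq\mathbb B\subseteq C_j$ for $i\ne j$, which proves the first bound.

**Fixed $d$.** Let $\xi=(\log M)^{-1/(2d)}$. Partition $d\mathbb B$ into at most $(5d/\xi)^d=O_d(\sqrt{\log M})$ cells of diameter at most $\xi$. Define the *type* $t(i)$ to be the set of cells that $C_i$ meets. If $t(i)=t(j)$, then
$$C_i\subseteq C_j+\xi\mathbb B\subseteq(1+\xi)C_j.\tag{4}$$

There are $\exp(O_d(\sqrt{\log M}))$ types. Assign them unit vectors $a_t$, in dimension $O_d(\sqrt{\log M})$, with pairwise inner products at most $1/(2d)$ in absolute value.

Next let $\eta=2\sqrt{d\xi}$. By volume, the unit ball of $\mathbb R^r$ contains at least $\eta^{-r}$ points at mutual distance at least $\eta$. Lift these points to a hemisphere in $\mathbb R^{r+1}$. With
$$r=\left\lceil\frac{\log M}{\log(1/\eta)}\right\rceil=(4d+o(1))\frac{\log M}{\log\log M},$$
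we obtain unit vectors $b_1,\dots,b_M$ with $\langle b_i,b_j\rangle\le1-2d\xi$ for $i\ne j$.

Put $\beta=1/(2d)$ and $z_i=(\sqrt{1-\beta}\,a_{t(i)},\sqrt\beta\,b_i)$. If the types of $i$ and $j$ differ, then $|\langle z_i,z_j\rangle|\le1/d$, and (1) follows as before. If the types agree and $i\ne j$, then
$$0\le1-2\beta\le\langle z_i,z_j\rangle\le1-\xi,$$
and (1) follows from (4) and $0\in C_j$. The resulting dimension is $(4d^2+o(1))\log M/\log\log M$. ∎

## Appendix E: Proof of Theorem 4

Let $k=\lceil\log_2(1/\epsilon)\rceil$ and $r=(d+1)^k$. If $|\mathcal S|<r$, use simplex features with one latent state per state. Otherwise take all squared models with vectors in $\mathbb R^r$, which form a product class of dimension $r^2$.

Fix a step of a flat rank-$d$ MDP, and write $x=(s,a)$. On the support of $\nu$, the matrix $f(x,s')=P(s'|x)/\nu(s')$ has rank at most $d$ and entries in $[1/2,3/2]$. Let $Q$ be the degree-$k$ Taylor polynomial of the square root at $1$. The nonconstant Taylor coefficients are at most $1/2$ in absolute value, so $|Q(f)-\sqrt f|\le2^{-k-1}$.

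The vector $\sqrt\nu\,Q(f(x,\cdot))$, extended by zero, is therefore within Euclidean distance $2^{-k-1}$ of the unit vector $g_x=\sqrt{P(\cdot|x)}$. Its normalization $\hat g_x$ satisfies $\|\hat g_x-g_x\|_2\le2^{-k}$.

The matrix $Q(f)$ has rank at most $\sum_{j\le k}d^j\le r$. Hence $\hat g_x=Wz_x$ for unit vectors $z_x$ and one $|\mathcal S|\times r$ matrix $W$ with orthonormal columns. The rows of $W$ and the vectors $z_x$ define a squared model with kernel $\hat g_x(s')^2$. By Cauchy–Schwarz, its total variation error at every $x$ is at most
$$\tfrac12\|\hat g_x-g_x\|_2\,\|\hat g_x+g_x\|_2\le2^{-k}\le\epsilon.\qquad∎$$

## Appendix F: Auxiliary Lemmas

We use the following standard facts.

- **Barycentric spanner.** A compact set spanning an $r$-dimensional space contains $r$ points such that every point of the set is a linear combination of them with coefficients in $[-1,1]$. Choose the points to maximize the absolute determinant.
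- **John's theorem.** A convex body in $\mathbb R^r$ has an affine image between $\mathbb B$ and $r\mathbb B$. An origin-symmetric one has a linear image between $r^{-1/2}\mathbb B$ and $\mathbb B$.
- **Chebyshev's growth bound.** If a polynomial of degree at most $j$ is bounded in absolute value by $A$ on $[-a,a]$, then its absolute value at $x$ is at most $A(2|x|/a)^j$ for $|x|\ge a$.
- **Maximal inequality.** Given $T$ averages, each of $r$ independent $[0,1]$-valued variables, the expected maximum of their one-sided deviations from their means is at most $\sqrt{\log T/(2r)}$.

**Lemma 3 (Normal forms).** Fix a step of a product class of dimension $D$. Without changing any inner product between a feature and a next-state embedding, one can arrange either of the following.

(a) All features lie in $[-1,1]^D$, all $\mu(s')$ lie in $[0,1]^D$, and $\sum_{s'}\|\mu(s')\|_1\le D$ for every $\mu$.

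(b) All features have Euclidean norm at most one, and $\|\sum_{s'}g(s')\mu(s')\|_2\le\sqrt D$ for every $\mu$ and every $g:\mathcal S\to[0,1]$.

*Proof.* Project the features onto the span of all the vectors $\mu(s')$. The projected set is bounded, because its inner products with a spanning set lie in $[0,1]$. Let $U$ be its closure. Every $u\in U$ still gives a distribution with every $\mu$.

For (a), take a barycentric spanner $b_1,\dots,b_r$ of $U$. Replace each feature by its coefficient vector and each $\mu(s')$ by $(\langle b_l,\mu(s')\rangle)_{l\le r}$. Each coordinate of the new $\mu$ is a distribution. Pad with zeros to dimension $D$.

For (b), project the vectors $\mu(s')$ onto the span of $U$, which has dimension $r\le D$. Choose coordinates in which $r^{-1/2}\mathbb B\subseteq\mathrm{conv}(\pm U)\subseteq\mathbb B$, transforming $\mu$ dually. The functional $\sum_{s'}g(s')\mu(s')$ has absolute value at most one on $\mathrm{conv}(\pm U)$, so its norm is at most $\sqrt r$. ∎
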